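\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Transportation inequalities and smoothness of the norm]
{Transportation cost inequalities for dissipative diffusions and the smoothness of the norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider diffusions on $[0,1]$ in a normed space of finite dimension at least two. The drift is dissipative for the norm, and the diffusion coefficient is bounded by one and $K$-Lipschitz, $K>0$. We prove that Talagrand's inequality under the uniform distance holds with a constant independent of the drift if and only if the norm is $2$-smooth. The logarithm of the best constant is of order $1+SK^2$, where $S$ is the smoothness constant. For $\ell^p$ norms, $2\le p<\infty$, we find the best dimension-free constant within a factor $4$. For $1\le p<2$ we give a planar equation, with degenerate noise and a continuous drift of linear growth, which violates the inequality.
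\end{abstract}

\maketitle

\section{\bf Introduction}

\noindent
For probability measures $P,Q$ on a Polish space with metric $\rho$, write
$$
d_W^2(P,Q)=\inf \E[\rho(X,Y)^2],
$$
the infimum being over random variables $X,Y$ with laws $P,Q$, and let $H(Q|P)$ be the relative entropy. We denote by $C(P)\in[0,\infty]$ the least constant in the transportation cost inequality
\begin{equation}\label{T2}
d_W^2(P,Q)\le C\,H(Q|P)\qquad\mbox{for all }Q.
\end{equation}
Talagrand \cite{Tal} proved that $C(P)=2s^2$ for a Gaussian law of variance $s^2$. Feyel and \"Ust\"unel \cite{FU} and Djellout, Guillin and Wu \cite{DGW} reached path spaces through the Girsanov theorem. Diffusions under the uniform distance were then studied in \cite{WZ,Pal}.

\"Ust\"unel \cite{U} observed that, for a Lipschitz diffusion coefficient $\sigma$, a dissipative drift makes no contribution to the constant. One can therefore pass to singular limits, such as the multivalued equations of \cite{Cep}. We take $\sigma$ bounded throughout. (The arXiv version of \cite{U} also states \eqref{T2} with no bound on $\sigma$, but $dX=X\,dW$, $X_0=1$, violates Lemma \ref{tools}(iv) below.) Later works treat reflection in convex domains \cite{PS} and irregular coefficients under ellipticity \cite{BMT,SYZ}. For reaction-diffusion equations with noise acting pointwise, the $L^1$ and supremum norms are treated in \cite{SZ}.

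In \cite{U} dissipativity refers to a scalar product. The notion makes sense for any norm, and many systems of interest are dissipative for $\ell^1$ or $\ell^\infty$ instead (cf.\ \cite{DJB}). With additive noise the argument of \cite{U} works for every norm. We ask for which norms its conclusion survives when the noise depends on the state.

Let $E$ be a real normed space with $2\le\dim E<\infty$, and let $S\in[1,\infty]$ be the least constant such that
\begin{equation}\label{smooth}
\|x+y\|^2+\|x-y\|^2\le 2\|x\|^2+2S\|y\|^2,\qquad x,y\in E.
\end{equation}
The norm is called \emph{$2$-smooth} if $S<\infty$. For $\ell^p_d$ one has $S=p-1$ if $2\le p<\infty$ (cf.\ \cite{BCL,Pin}), and $S=\infty$ if $1\le p<2$ or $p=\infty$. Let $C_E(K)$ be the supremum of $C(P)$ over the laws of diffusions on $[0,1]$ with a dissipative Lipschitz drift and a $K$-Lipschitz diffusion coefficient bounded by one; the precise definition is in Section 2. Then $C_E(0)=2$ for every norm, whereas for $K>0$ Theorem \ref{main} gives
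$$
c_0\,e^{SK^2/110}\le C_E(K)\le 8\,e^{SK^2}
$$
with a universal $c_0>0$. So the result of \cite{U} extends to the $2$-smooth norms and to no others, and the exponential dependence on $K^2$ cannot be avoided even in the Euclidean plane. For $2\le p<\infty$, Theorem \ref{lp} determines $\sup_dC_{\ell^p_d}(K)$ within a factor $4$. The case $p=2$ is the setting of \cite{U}.

When $S=\infty$, ellipticity does not help. Every scalar diffusion with additive noise and a bounded Lipschitz drift, placed on a suitable line of $E$, is a limit of dissipative diffusions whose diffusion matrices tend to a constant multiple of the identity (Theorem \ref{univ}). If the drift may become singular at the terminal time, a single uniformly elliptic equation can lose all its moments (Corollary \ref{single}). For $\ell^p_2$, $1\le p<2$, we violate \eqref{T2} with a continuous drift of linear growth and a degenerate, time-dependent diffusion coefficient (Theorem \ref{plane}).

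The upper bound is a combination of known methods: the coupling of \cite{DGW,U} and the stochastic calculus of $2$-smooth norms \cite{Pin,NZ}. Related contraction criteria for non-Euclidean norms are studied in \cite{Am,KLS,Wu}. The lower bounds and the counterexamples are, to our knowledge, new. Pisier's martingale characterization of $2$-smoothness \cite{Pis} holds up to a change to an equivalent norm, which is always possible in finite dimension. Here it is the given norm that matters. Our construction forces the process onto a line with a large drift, and uses the fluctuations around the line to create a drift along it. This mechanism is classical, see Khasminskii \cite{Kh} and Katzenberger \cite{Ka}. The point is that every norm admits dissipative fields which produce it, with a strength governed by $S$.

We shall use the following known facts. Parts (i), (ii) and (iv) are Lemmas 2.1, 2.2 and Theorem 2.3 of \cite{DGW}; for (iii) see \cite{OV,BGL}.

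\begin{lemma}\label{tools}
{\rm(i)} If $P'$ is the image of $P$ under a $1$-Lipschitz map, then $C(P')\le C(P)$.

{\rm(ii)} If $P_n\to P$ weakly, then $C(P)\le\liminf_n C(P_n)$.

{\rm(iii)} If $\nu$ is a probability on $\R$ with $C(\nu)<\infty$, then $\Var_\nu(f)\le\frac12C(\nu)\int f'^2d\nu$ for every smooth $f$ with compactly supported derivative.

{\rm(iv)} If $C(P)<\infty$, then $\int e^{\delta\rho(x,x_0)^2}P(dx)<\infty$ for some $\delta>0$.
\end{lemma}

\section{\bf Diffusions with dissipative drift in a normed space}

\noindent
For $z\in E\setminus\{0\}$ let $J(z)=\{j\in E^*:\|j\|=1,\ j(z)=\|z\|\}$. A map $b:E\to E$ is \emph{dissipative} if
$$
j(b(x)-b(y))\le0\qquad\mbox{for all }x\ne y\mbox{ and all }j\in J(x-y).
$$
For instance, $\la(T-I)$ is dissipative if $\la\ge0$ and $T$ is $1$-Lipschitz. Let $W$ be a Brownian motion in $\R^m$, with $m$ arbitrary, and consider
\begin{equation}\label{sde}
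dX_t=\sigma(t,X_t)dW_t+b(t,X_t)dt,\qquad X_0=x_0\in E,\quad t\in[0,1],
\end{equation}
with Borel coefficients. We call the equation \emph{$K$-admissible} if $b(\cdot,0)$ is bounded, the maps $b(t,\cdot)$ are dissipative and Lipschitz uniformly in $t$, and
\begin{equation}\label{adm}
\|\sigma(t,x)u\|\le|u|,\qquad
\sum_{k=1}^m\|(\sigma(t,x)-\sigma(t,y))e_k\|^2\le K^2\|x-y\|^2 .
\end{equation}
Here $(e_k)$ is the canonical basis, and $|\cdot|$ denotes Euclidean and Hilbert--Schmidt norms. No bound is imposed on the Lipschitz constant of $b$. We equip $C([0,1],E)$ with the norm $\|x\|_\infty=\sup_t\|x_t\|$ and set
$$
C_E(K)=\sup\{C(P):\ P\mbox{ is the law of the solution of a $K$-admissible equation}\}.
$$
If the first bound in \eqref{adm} is replaced by $a|u|$, the supremum is multiplied by $a^2$, as one sees by considering $X/a$. By Lemma \ref{tools}(ii), the supremum does not change if we include singular equations obtained as weak limits.

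\begin{proposition}\label{upper}
For every norm, $C_E(0)=2$. If $S<\infty$, $K>0$ and $\kappa=SK^2$, then
$$
C_E(K)\le8\,\frac{e^\kappa-1}{\kappa},
$$
and for every $K$-admissible equation the law $\nu$ of $X_1$ satisfies $C(\nu)\le2(e^\kappa-1)/\kappa$.
\end{proposition}

\begin{proof}
Let $H=H(Q|P)<\infty$, and change the underlying probability by the density $\frac{dQ}{dP}(X)$. Under the new probability $X$ has law $Q$, and there is an adapted process $u$ with $\E\int_0^1|u_t|^2dt=2H$ such that $\tilde W=W-\int_0^\cdot u_tdt$ is a Brownian motion (\cite[proof of Theorem 5.6]{DGW}, \cite[Lemma 2.1]{PS}). The solution $X'$ of \eqref{sde} driven by $\tilde W$ has law $P$. With $Z=X-X'$ and $A_t=\sigma(t,X_t)-\sigma(t,X'_t)$ we have $d_W^2(P,Q)\le\E\|Z\|_\infty^2$ and
$$
dZ_t=\big(b(t,X_t)-b(t,X'_t)+\sigma(t,X_t)u_t\big)dt+A_td\tilde W_t .
$$
If $K=0$, then $A=0$ and $\frac d{dt}\|Z_t\|\le|u_t|$ a.e., so $C_E(0)\le2$. A Brownian motion along a unit vector gives equality.

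Suppose now that $S<\infty$ and $K>0$. By \eqref{smooth}, the convex function $q=\|\cdot\|^2$ is differentiable, hence $C^1$, and $q'(z)\in2\|z\|J(z)$ for $z\neq0$. Its mollifications $q_n$ satisfy $q_n''(z)(y,y)\le2S\|y\|^2$. Applying It\^o's formula to $q_n$ and letting $n\to\infty$, we find that $q(Z)$ is a semimartingale and
$$
dq(Z_t)\le\big(2\|Z_t\||u_t|+\kappa\|Z_t\|^2\big)dt+q'(Z_t)A_td\tilde W_t,
$$
in the sense that the two sides differ by the differential of an increasing process. Put $V=(\eps+q(Z))^{1/2}$ and $\beta=q'(Z)A/(2V^2)$. Then $|\beta|^2\le K^2\le\kappa$ and
$$
dV_t\le\Big(|u_t|+\frac{\kappa-|\beta_t|^2}2V_t\Big)dt+V_t\beta_td\tilde W_t .
$$
Let $Y$ solve the corresponding linear equation with $Y_0=\sqrt\eps$. Variation of constants gives $V\le Y$. The process $Y$ is a positive, square integrable submartingale, and $\frac d{dt}\E Y_t^2=\kappa\E Y_t^2+2\E[Y_t|u_t|]$. Consequently
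$$
(\E Y_1^2)^{1/2}\le e^{\kappa/2}\sqrt\eps+\int_0^1e^{\kappa(1-t)/2}(\E|u_t|^2)^{1/2}dt
\le e^{\kappa/2}\sqrt\eps+\Big(2H\,\frac{e^\kappa-1}\kappa\Big)^{1/2}.
$$
Doob's inequality gives $\E\|Z\|_\infty^2\le4\E Y_1^2$, and we let $\eps\to0$. For the last assertion, take $dQ/dP$ to be a function of the endpoint and use $\|Z_1\|\le Y_1$.
\end{proof}

\section{\bf Lower bounds for the transport constant}

\noindent
The examples of this section come from one family of drifts. Suppose that $v_n\in E$, $\ell_n\in E^*$ and linear maps $G_n:E\to\R^N$ converge to $v$, $\ell$ and $G$, and that
$$
\ell_n(v_n)=1,\qquad G_nv_n=0 .
$$
Write $\Pi_nx=x-\ell_n(x)v_n$ and $\Pi x=x-\ell(x)v$. Given $\mu,\La>0$, $c\in\R$ and $\la_n\to\infty$, define
\begin{equation}\label{drift}
b_n(x)=-\la_n\Pi_nx+\big(\mu\sqrt{\la_n}\,|G_nx|-\La\ell_n(x)-c\big)v_n .
\end{equation}
We first identify the limit of the corresponding diffusions, and then ask when $b_n$ is dissipative. For an $N\times m$ matrix $A$ let $\gamma(A)=\E|A\Gamma|/\sqrt2$, where $\Gamma$ is a standard Gaussian vector in $\R^m$. The function $\gamma$ is $1$-Lipschitz, and $\gamma(A)=|A|/\sqrt\pi$ if $N=1$.

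\begin{proposition}\label{aver}
Let $\sigma:E\to L(\R^m,E)$ be bounded and Lipschitz, and let $X_0$ be square integrable and independent of $W$. Let $X^n$ and $\xi$ solve
\begin{align}
dX^n_t&=\sigma(X^n_t)dW_t+b_n(X^n_t)dt,&X^n_0&=X_0,\nonumber\\
d\xi_t&=\ell\sigma(\xi_tv)dW_t+\big(\mu\gamma(G\sigma(\xi_tv))-\La\xi_t-c\big)dt,&\xi_0&=\ell(X_0).\label{limit}
\end{align}
Then
\begin{equation}\label{conv}
\E\sup_{t\le1}\|X^n_t-\xi_tv-e^{-\la_nt}\Pi X_0\|^2\longrightarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
For a progressive, square integrable, matrix valued process $A$, put
$$
I_\la(A)_t=\sqrt\la\int_0^te^{-\la(t-s)}A_sdW_s .
$$
The It\^o isometry gives
\begin{equation}\label{iso}
\E\int_0^t|I_\la(A)_s|^2ds\le\frac12\,\E\int_0^t|A_s|^2ds .
\end{equation}
We claim that
\begin{equation}\label{erg}
\lim_{\la\to\infty}\E\sup_{t\le1}\Big|\int_0^t\big(|I_\la(A)_s|-\gamma(A_s)\big)ds\Big|^2=0 .
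\end{equation}
By \eqref{iso} it is enough to treat bounded elementary processes. On an interval $(t_0,t_1]$ where $A$ equals an $\calF_{t_0}$-measurable matrix $A'$, we have
$$
I_\la(A)_t=e^{-\la(t-t_0)}I_\la(A)_{t_0}+A'U_{\la(t-t_0)} .
$$
Here $U$ is independent of $\calF_{t_0}$ and has the law of the Ornstein--Uhlenbeck process $dU=-U\,dt+dW$, $U_0=0$. The time integral of the norm of the first term is $O(1/\la)$ in $L^2$. The invariant law of $U$ is that of $\Gamma/\sqrt2$, so for fixed $A'$ the ergodic theorem gives
$$
\la^{-1}\sup_{T\le\la}\Big|\int_0^T\big(|A'U_s|-\gamma(A')\big)ds\Big|\to0
$$
in probability. The fourth moments are bounded, so the convergence holds in $L^2$. Conditioning on $\calF_{t_0}$ and using dominated convergence, we get \eqref{erg}.

Write $\la=\la_n$. Since $\Pi_nb_n=-\la\Pi_n$, integration by parts gives
$$
\Pi_nX^n_t-e^{-\la t}\Pi_nX_0=e^{-\la t}M_t+\la\int_0^te^{-\la(t-s)}(M_t-M_s)ds,
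$$
where $M=\int_0^\cdot\Pi_n\sigma(X^n)dW$. The right side is at most $2\la^{-1/4}$ times the $\frac14$-H\"older seminorm of $M$. By Kolmogorov's criterion, this seminorm is bounded in $L^2$ uniformly in $n$. Hence
\begin{equation}\label{trans}
\E\sup_{t\le1}\|\Pi_nX^n_t-e^{-\la t}\Pi X_0\|^2\to0,\qquad \E\int_0^1\|\Pi_nX^n_t\|^2dt\to0 .
\end{equation}

It remains to compare $\xi^n=\ell_n(X^n)$ with $\xi$. Let $D_n(t)=\E\sup_{s\le t}|\xi^n_s-\xi_s|^2$. As $X^n-\xi v=\Pi_nX^n+(\xi^n-\xi)v_n+\xi(v_n-v)$, we have
\begin{equation}\label{sig}
\E\int_0^t\|\sigma(X^n_s)-\sigma(\xi_sv)\|^2ds\le c_1\int_0^tD_n(s)ds+o(1),
\end{equation}
with $c_1$ independent of $n$ and $o(1)$ uniform in $t$. From \eqref{drift} and $G_nb_n=-\la G_n$,
\begin{align*}
d\xi^n_t&=\ell_n\sigma(X^n_t)dW_t+\big(\mu|\sqrt\la\,G_nX^n_t|-\La\xi^n_t-c\big)dt,\\
\sqrt\la\,G_nX^n_t&=\sqrt\la\,e^{-\la t}G_nX_0+I_\la\big(G_n\sigma(X^n)-G\sigma(\xi v)\big)_t+I_\la\big(G\sigma(\xi v)\big)_t .
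\end{align*}
In the last line, the norm of the first term has time integral at most $\la^{-1/2}|G_nX_0|$. The second term is controlled by \eqref{iso} and \eqref{sig}, and \eqref{erg} applies to the third. Subtracting \eqref{limit} and using Doob's inequality, we obtain $D_n(t)\le c_2\int_0^tD_n(s)ds+o(1)$ with $c_2$ independent of $n$. Gronwall's lemma gives $D_n(1)\to0$, which together with \eqref{trans} proves \eqref{conv}.
\end{proof}

\noindent
In \eqref{limit} the size of the noise has become a drift, with the factor $\mu$. The next lemma shows that dissipativity allows $\mu^2$ to be of order $S\La$.

\begin{lemma}\label{geom}
There are $\delta_n>0$ tending to $0$ and a sequence $(v_n,\ell_n,G_n)\to(v,\ell,G)$ as above, with $N=1$ and $\|v\|=\|\ell\|=\|G\|=1$, which have the following property. Whenever $\mu^2<S\La/2$ and $\la_n=\La/\delta_n$, the drift \eqref{drift} is dissipative for all large $n$.
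\end{lemma}

\begin{proof}
We first find unit vectors $x_n,y_n$ and positive numbers $\tau_n\to0$ such that
\begin{equation}\label{mod}
\|x_n+\tau_ny_n\|+\|x_n-\tau_ny_n\|=2+R_n\tau_n^2,\qquad\liminf_nR_n\ge S/2 .
\end{equation}
In dimension at least two, the maximum of $\|x+\tau y\|+\|x-\tau y\|$ over unit vectors is at least $2\sqrt{1+\tau^2}$ (Nordlander \cite{No}, Lindenstrauss \cite{Li}). This settles the case $S\le2$.

Let $2<S'<S$, and put $\Delta_y(x)=\|x+y\|^2+\|x-y\|^2-2\|x\|^2$. Choose $x,y$ with $\Delta_y(x)>2S'\|y\|^2$. These vectors are linearly independent, so the segment $[x-y,x+y]$ avoids $0$. Since
$$
\Delta_y(x)=\Delta_{y/2}(x+y/2)+2\Delta_{y/2}(x)+\Delta_{y/2}(x-y/2),
$$
the same strict inequality holds for a subsegment of half the length. Iterating and normalizing, we get unit vectors $x,y$ and arbitrarily small $\tau$ such that $a_\pm=\|x\pm\tau y\|$ satisfy $a_+^2+a_-^2-2>2S'\tau^2$. As $a_\pm^2-1\le2(a_\pm-1)+\tau^2$, it follows that $a_++a_--2>(S'-1)\tau^2\ge S'\tau^2/2$. This proves \eqref{mod}.

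Fix $n$ so large that $R_n>0$ and $\tau_n<1/2$. Take $f_\pm\in J(x_n\pm\tau_ny_n)$ and set $f=(f_++f_-)/2$, $h=(f_+-f_-)/2$, $\eta=\|h\|$. Then $|f|+|h|\le\|\cdot\|$, and \eqref{mod} reads $f(x_n)+\tau_nh(y_n)=1+R_n\tau_n^2/2$. Therefore
$$
0\le1-f(x_n)\le\tau_n\eta-\frac{R_n\tau_n^2}2\le\frac{\delta_n}2,\qquad\mbox{where }\ \delta_n=\min\Big(2\tau_n,\frac{\eta^2}{R_n}\Big).
$$
In particular $\eta>0$ and $0<\delta_n<1$. By the Hahn--Banach theorem, the norm of $f$ restricted to $\ker h$ is $\min_t\|f+th\|$. The convex function $t\mapsto\|f+th\|$ equals $1$ at $\pm1$, so it is at least $1$ for $|t|\ge1$. For $|t|\le1$ it is at least
$$
f(x_n)-|h(x_n)|\ge2f(x_n)-1\ge1-\delta_n .
$$
Hence there is a unit vector $v_n\in\ker h$ with $f(v_n)\ge1-\delta_n$. With $\ell_n=f/f(v_n)$ and $G_n=h/\eta$ we get
\begin{equation}\label{two}
(1-\delta_n)|\ell_n(x)|+\sqrt{R_n\delta_n}\,|G_nx|\le\|x\|,\qquad x\in E.
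\end{equation}
Along a subsequence $v_n,\ell_n,G_n$ converge, and their limits have norm one.

Finally, if $\la_n=\La/\delta_n$ and $R=\mu^2/\La<S/2$, then $b_n=\la_n(T_n-I)-cv_n$, where
$$
T_nx=\big((1-\delta_n)\ell_n(x)+\sqrt{R\delta_n}\,|G_nx|\big)v_n .
$$
By \eqref{two}, $T_n$ is $1$-Lipschitz as soon as $R_n\ge R$.
\end{proof}

\noindent
We can now prove the main result. We write $[a]_r=\max(-r,\min(a,r))$.

\begin{theorem}\label{main}
There is a universal constant $c_0>0$ such that, for every normed space $E$ with $2\le\dim E<\infty$ and every $K>0$,
$$
c_0\,e^{SK^2/110}\le C_E(K)\le8\,e^{SK^2}.
$$
In particular, $C_E(K)<\infty$ if and only if the norm is $2$-smooth. The lower bound holds already for autonomous equations driven by two Brownian motions.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{upper}. For the lower bound, take the data of Lemma \ref{geom}. Choose a unit vector $w_0$ with $Gw_0=1$ and let $w=\frac12\Pi w_0$, so that $\|w\|\le1$, $\ell(w)=0$ and $Gw=\frac12$. Suppose that $4\le\La<SK^2/(32\pi)$, and put
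$$
r=\frac1{4(1+K)},\qquad\eps=\frac r{\sqrt{32\La}},\qquad\mu=\frac{4\sqrt\pi\,\La}K,\qquad c=\frac\mu{8\sqrt\pi},
$$
$$
\sigma(x)u=\eps u_1v+\Big(\frac14+K[\ell(x)]_r\Big)u_2w,\qquad u\in\R^2 .
$$
Then \eqref{adm} holds and $\mu^2<S\La/2$. So the equations of Proposition \ref{aver} with $X_0=0$ are $K$-admissible for large $n$. The limit \eqref{limit} is the double well diffusion
$$
d\xi_t=\eps\,dW^1_t+\La(2[\xi_t]_r-\xi_t)dt,\qquad\xi_0=0 .
$$
The map $x\mapsto\ell(x_1)$ is $1$-Lipschitz on the path space. By Lemma \ref{tools}(i),(ii), the law $\nu$ of $\xi_1$ therefore satisfies $C(\nu)\le C_E(K)$.

We estimate the mass between the wells. If $|\xi|<r$ on $[0,1]$, then $\xi_1$ coincides with $\eps\int_0^1e^{\La(1-t)}dW^1_t$, a Gaussian variable of variance $\eps^2(e^{2\La}-1)/(2\La)$. If $|\xi|$ reaches $r$ and $|\xi_1|<r/2$, then $\xi$ crosses $[r/2,r]$ or $[-r,-r/2]$ against its drift. This forces $\sup_t|W^1_t|\ge r/(4\eps)=\sqrt{2\La}$. Hence
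$$
\PP(|\xi_1|<r/2)\le\La\Big(\frac{32}{\pi(e^{2\La}-1)}\Big)^{1/2}+2e^{-\La}\le6\La e^{-\La}\le\frac12 .
$$
Let $f$ be smooth and odd, with $f=1$ on $[r/2,\infty)$ and $|f'|\le3/r$. Since $\nu$ is symmetric, $\Var_\nu(f)\ge\frac12$, while $\int f'^2d\nu\le54\La e^{-\La}/r^2$. Lemma \ref{tools}(iii) gives
$$
C_E(K)\ge\frac{e^\La}{864\,(1+K)^2\La}.
$$
If $S=\infty$, let $\La\to\infty$. If $404\le SK^2<\infty$, take $\La=SK^2/101$; the denominator is then $O((SK^2)^2)$, because $S\ge1$. If $SK^2<404$, use the bound $C_E(K)\ge2$ given by a Brownian motion along $v$.
\end{proof}

\noindent
For the $\ell^p$ norms we can spread the noise over many directions, and then the exponent of Proposition \ref{upper} is attained.

\begin{theorem}\label{lp}
Let $2\le p<\infty$, $K>0$ and $\kappa=(p-1)K^2$. Then
$$
2\,\frac{e^\kappa-1}\kappa\le\sup_{d\ge2}C_{\ell^p_d}(K)\le8\,\frac{e^\kappa-1}\kappa .
$$
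If the law of the path is replaced by the law of $X_1$, the supremum is exactly $2(e^\kappa-1)/\kappa$.
\end{theorem}

\begin{proof}
By Proposition \ref{upper} and Lemma \ref{tools}(i), only the lower bound for $X_1$ needs proof. Let $E=L^p(\{-1,1\}^N)$ with the uniform probability; this space is isometric to $\ell^p_{2^N}$. Let $\omega_1,\dots,\omega_N$ be the coordinate functions. In \eqref{drift} we take, for all $n$, the constant function $v=1$, the mean value $\ell$, and $Gx=(\ell(\omega_kx))_{k\le N}$. Bessel's inequality gives $|Gx|^2\le\Var(x)\le\|x\|^2$. Let $\La=\kappa/2$ and $\mu^2<4(p-1)\La$.

We check that $b_n$ is dissipative when $\la=\la_n$ is large. For a unit vector $z$, the only element of $J(z)$ is $j(x)=\ell(x|z|^{p-1}\sgn z)$. It suffices to show that
\begin{equation}\label{quad}
-\la\,j(\Pi z)+\mu\sqrt\la\,|Gz|-\La\,\ell(z)j(v)\le0
\end{equation}
for all such $z$. The left side is even in $z$. Choose $a\in(0,1)$ with $\mu^2\le4a^2(p-1)\La$. For $z$ in a small neighborhood of $v$ we have $z>0$, $\ell(z)j(v)\ge a$ and
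$$
j(\Pi z)=\Cov(z^{p-1},z)\ge(p-1)(\min z)^{p-2}\Var(z)\ge a(p-1)|Gz|^2 .
$$
There the left side of \eqref{quad} is at most $-a(p-1)s^2+\mu s-a\La\le0$, with $s=\sqrt\la|Gz|$. Outside this neighborhood and its negative, $j(\Pi z)\ge1-|\ell(z)|$ is bounded below by a positive constant, by strict convexity and compactness. So \eqref{quad} holds everywhere for large $\la$.

Fix $L>0$ and $\eps\in(0,1)$, and for $u\in\R^{N+1}$ put
$$
\sigma(x)u=(1-\eps)u_0v+\frac{K(L+[\ell(x)]_L)}{\sqrt N}\sum_{k=1}^Nu_k\omega_k .
$$
The Lipschitz condition in \eqref{adm} is clear. Khintchine's inequality $\|\sum u_k\omega_k\|\le\sqrt{p-1}\,|u|$ gives the other condition when $N$ is large. Let $a_N$ be the mean Euclidean norm of a standard Gaussian vector in $\R^N$, divided by $\sqrt N$, so that $a_N\to1$. With $c=\mu a_NKL/\sqrt2$ and $X_0=0$, equation \eqref{limit} becomes
$$
d\xi_t=(1-\eps)dW^0_t+\Big(\frac{\mu a_NK}{\sqrt2}[\xi_t]_L-\frac\kappa2\xi_t\Big)dt,\qquad\xi_0=0 .
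$$
Let $N\to\infty$, and then $L\to\infty$, $\eps\to0$ and $\mu^2\uparrow4(p-1)\La$. Since $\mu K/\sqrt2\to\kappa$, the solutions converge to that of $d\xi=dW^0+\frac\kappa2\xi\,dt$. Its value at time $1$ is Gaussian with variance $(e^\kappa-1)/\kappa$. The claim follows from Lemma \ref{tools}(i),(ii).
\end{proof}

\section{\bf Failure of the transport inequality in the non-smooth case}

\noindent
Suppose that $S=\infty$. Then Lemma \ref{geom} puts no restriction on $\mu$, so an arbitrarily small variation of $\sigma$ can produce any drift. Identify $E$ with $\R^d$ through any basis, and let $W$ be a $d$-dimensional Brownian motion. We consider equations
\begin{equation}\label{ell}
dX_t=\theta(t,X_t)dW_t+b(t,X_t)dt,\qquad X_0=0,
\end{equation}
where $\theta$ is a scalar function close to $1$. Let $v,\ell,G$ be as in Lemma \ref{geom}. The process $B=\ell(W)$ is a nonzero multiple of a real Brownian motion.

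\begin{theorem}\label{univ}
Assume that $S=\infty$. Let $F:\R\to\R$ be bounded and Lipschitz, and let $d\xi_t=dB_t+F(\xi_t)dt$, $\xi_0=0$. There are autonomous equations \eqref{ell}, with dissipative Lipschitz drifts and with $\sup|\theta_n-1|+\Lip(\theta_n)\to0$, whose solutions satisfy
$$
\E\sup_{t\le1}\|X^n_t-\xi_tv\|^2\to0 .
$$
Consequently, for each $\eps>0$, the constant $C(P)$ is unbounded over the autonomous equations \eqref{ell} with dissipative Lipschitz drift and $\sup|\theta-1|+\Lip(\theta)\le\eps$.
\end{theorem}

\begin{proof}
For $M>2\sup|F|$, apply Proposition \ref{aver} and Lemma \ref{geom} with
$$
\sigma(x)=\Big(1+\frac{F(\ell(x))}M\Big)I,\qquad\La=\frac1M,\qquad\mu=\frac{M\sqrt\pi}{|G|},\qquad c=M .
$$
The limit equation is
$$
d\xi^M_t=\Big(1+\frac{F(\xi^M_t)}M\Big)dB_t+\Big(F(\xi^M_t)-\frac{\xi^M_t}M\Big)dt .
$$
By Gronwall's lemma $\E\sup_t|\xi^M_t-\xi_t|^2\to0$ as $M\to\infty$, and a diagonal choice proves the first assertion.

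If $C(P)$ were bounded on the class in the second assertion, Lemma \ref{tools}(i),(ii) would give the same bound for the law of $\xi_1$, for every $F$. Taking $F(a)=k[a]_L$ and $L\to\infty$, we would get it for Gaussian laws whose variances tend to infinity with $k$. This is impossible.
\end{proof}

\noindent
The same proof applies to any square integrable initial value independent of $W$. It then gives \eqref{conv}, with $\xi_0=\ell(X_0)$ and some sequence $\la_n\to\infty$. This allows us to concatenate the examples.

\begin{corollary}\label{single}
Assume that $S=\infty$. Let $\eps>0$, let $\Phi:\R_+\to\R_+$ be increasing and unbounded, and put $t_k=1-2^{-k}$, $k\ge0$. There is an equation \eqref{ell} on $[0,1)$ with the following properties.
\begin{enumerate}
\item On each $[t_k,t_{k+1})$ the coefficients are autonomous, $b$ is dissipative and Lipschitz, and $\sup|\theta-1|+\Lip(\theta)\le\eps$.
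\item Almost surely, the solution extends continuously to $[0,1]$.
\item $\E\,\Phi(\|X\|_\infty)=\infty$.
\end{enumerate}
For $\Phi(a)=\log(1+a)$, the variable $\|X\|_\infty$ has no finite moment of positive order, and $C(P)=\infty$.
\end{corollary}

\begin{proof}
Suppose that the equation has been constructed up to time $t_k$; then $X_{t_k}\in L^2$. On $I_k=[t_k,t_{k+1}]$, of length $h_k$, let $\zeta_t=\ell(X_{t_k})+B_t-B_{t_k}$. Choose $r_k\ge0$ with $\PP(\max_{I_k}\zeta\ge r_k)\le2^{-k}$. The event $A_k$ that $\zeta\ge r_k+1$ on the whole second half of $I_k$ has probability $p_k>0$. Choose $M_k>0$ with $p_k\Phi(M_kh_k/2)\ge2k$, and let
$$
d\xi_t=dB_t+M_k\min\big(1,(\xi_t-r_k)^+\big)dt,\qquad\xi_{t_k}=\ell(X_{t_k}).
$$
Then $\xi\ge\zeta$, with equality on $I_k$ if $\max_{I_k}\zeta<r_k$. On $A_k$ we have $\xi_{t_{k+1}}\ge1+M_kh_k/2$. By the observation preceding the corollary, we can choose coefficients on $[t_k,t_{k+1})$ satisfying (1), and a number $\la>0$, such that
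\begin{equation}\label{step}
\sup_{t\in I_k}\|X_t-\xi_tv-e^{-\la(t-t_k)}\Pi X_{t_k}\|+e^{-\la h_k}\|\Pi X_{t_k}\|\le2^{-k}
\end{equation}
outside an event of probability at most $\min(2^{-k},p_k/2)$.

When \eqref{step} holds, $\|X_{t_{k+1}}-\xi_{t_{k+1}}v\|\le2^{-k}$. Thus $\|X_{t_{k+1}}\|\ge M_kh_k/2$ with probability at least $p_k/2$. This gives $\E\Phi(\|X_{t_{k+1}}\|)\ge k$, and (3) follows.

Since $\|\Pi\|\le2$, \eqref{step} also implies $\|\Pi X_{t_{k+1}}\|\le2^{1-k}$. By the Borel--Cantelli lemma, almost surely for all large $k$,
$$
\sup_{t\in I_k}\|X_t-X_{t_k}\|\le\sup_{t\in I_k}|B_t-B_{t_k}|+2^{2-k}+2^{-k}.
$$
The right side is almost surely summable, which proves (2). The last assertion follows from Lemma \ref{tools}(iv).
\end{proof}

\noindent
If instead $S<\infty$, properties (1) and (2) imply $C(P)<\infty$: stop the equation at $t_k$ and apply Proposition \ref{upper} and Lemma \ref{tools}(ii). So $2$-smoothness is also characterized by the validity of \eqref{T2} for each equation of this class, with no uniformity required.

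The drift in Corollary \ref{single} is singular at $t=1$. We end with an explicit example which has no such singularity. Its drift is the sum of a dissipative term of linear growth and a Lipschitz term, as in \cite[Proposition 1]{U}.

\begin{theorem}\label{plane}
Let $1\le p<2$, $\alpha=1-\frac1{2p}$, $\psi(y)=\sgn(y)|y|^{1/2}$ and $\theta(x)=\min(x^+,1)$. The field $b(x,y)=(|y|^\alpha-x,\,-2\psi(y))$ is dissipative in $\ell^p_2$. The system
\begin{align*}
dx_t&=\mathbf 1_{\{t<1/2\}}\,dW_t+|y_t|^\alpha dt,&x_0&=0,\\
dy_t&=\mathbf 1_{\{t\ge1/2\}}\,\theta(x_t)dW_t-2\psi(y_t)dt,&y_0&=0,
\end{align*}
whose drift is $b(x,y)+(x,0)$, has a weak solution on $[0,1]$. The law $P$ of every weak solution satisfies $C(P)=\infty$.
\end{theorem}

\begin{proof}
For two points of the plane, denote by $\Delta_x$, $\Delta_y$, $\Delta_\psi$ and $D$ the absolute values of the increments of $x$, $y$, $\psi(y)$ and $|y|^\alpha$. Since $p(\alpha-1)=-\frac12$, H\"older's inequality gives $D^p\le2\Delta_y^{p-1}\Delta_\psi$, with the convention $0^0=1$. Up to a positive factor, a norming functional applied to the increment of $b$ is at most
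$$
\Delta_x^{p-1}D-\Delta_x^p-2\Delta_y^{p-1}\Delta_\psi\le D^p-2\Delta_y^{p-1}\Delta_\psi\le0 .
$$
So $b$ is dissipative. On each half of $[0,1]$ the coefficients are continuous and of linear growth, hence a weak solution exists.

On $[0,\frac12]$ any solution has $y=0$ and $x=W$. If $x_{1/2}<0$, the process does not move afterwards. If $x_{1/2}>0$, then $x$ is positive and nondecreasing on $[\frac12,1]$. We show that it then leaves a neighborhood of $0$ quickly, however small $x_{1/2}$ is.

Fix $t_0\in[\frac12,1]$ and $0<r\le\frac12$. The times $t\in[t_0,1]$ at which $r\le x_t<2r$ form an interval bounded by stopping times. Let $T_r$ be its length. The integral of $|y_t|^\alpha$ over this interval is at most $r$. Take a smooth, compactly supported $\chi:\R\to[0,1]$ with $\chi(z)=z^2$ for $|z|\le\frac12$, and put $z_t=r^{-4/3}y_t$. On this interval the drift of $\chi(z_t)$ is
$$
r^{-2/3}\Big(\frac{x_t^2}{2r^2}\chi''(z_t)-2\psi(z_t)\chi'(z_t)\Big)\ge r^{-2/3}\big(1-c_1|z_t|^\alpha\big),
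$$
where $c_1$ depends only on $\chi$. Indeed, the bracket on the left is bounded, and it is at least $1-4|z_t|^{3/2}$ when $|z_t|\le\frac12$. Since $0\le\chi\le1$, It\^o's formula gives
$$
\E[T_r|\calF_{t_0}]\le r^{2/3}+c_1r^{1-4\alpha/3}\le(1+c_1)r^\eta,\qquad\eta=\frac{2-p}{3p}>0 .
$$
Let $0<\eps\le1$, and sum over $r=2^{-i}\eps$, $i\ge1$. We find that the time spent by $x$ in $(0,\eps)$ after $t_0$ has conditional expectation at most $c_2\eps^\eta$, with $c_2$ depending only on $p$.

Divide $[\frac12,1]$ into $k$ equal intervals, where $k\eta>2$. If $0<x_1<\eps$, then almost surely $x$ stays in $(0,\eps)$ throughout each of them. Markov's inequality and successive conditioning give
$$
\PP(0<x_1<\eps)\le(2kc_2\eps^\eta)^k=o(\eps^2).
$$
Let $f_\eps:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eps,\infty)$, with $|f_\eps'|\le2/\eps$. Since $\PP(x_1<0)=\PP(x_1>0)=\frac12$, we have $\Var f_\eps(x_1)\to\frac14$, whereas $\E f_\eps'(x_1)^2\to0$. Lemma \ref{tools}(i),(iii) gives $C(P)=\infty$.
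\end{proof}

\noindent{\bf Remark:} The Lipschitz term $(x,0)$ can be removed. The process $e^{-t}(x_t,y_t)$ solves an equation whose drift is continuous, of linear growth and dissipative at each time, and its law violates \eqref{T2} as well. Since $\ell^\infty_2$ is isometric to $\ell^1_2$, we thus have such an example for every $\ell^p$ plane which is not $2$-smooth.

\end{document}
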